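\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\weak}{\rightharpoonup}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}

\title{Degenerate forward-backward splitting:\\ A convergence proof without cluster points}
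\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Xue's convergence theorem for generalized forward-backward splitting (G-FBS) with a positive semi-definite metric, with the same conclusions and constants. The idea is to add a linear term in the iterates to Edelstein's asymptotic center functional. Weak convergence then follows by comparing two values of the perturbed functional. The proof extracts no subsequence, and it needs no weak compactness, demiclosedness principle, Opial lemma or reduced operator. We also show that the iterates themselves may have no weak cluster point, a case that the original proof does not cover.
\end{abstract}

\section{Introduction}

\subsection{Forward-backward splitting with a degenerate metric}
Let $\cH$ be a real Hilbert space, $\cA:\cH\to2^\cH$ a monotone operator and $\cB:\cH\to\cH$ a cocoercive operator. To solve
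\[
0\in(\cA+\cB)x^\star,
\]
the G-FBS scheme fixes a self-adjoint, positive semi-definite metric $\cQ$ and iterates
\begin{equation}\label{gfbs}
x^{k+1}\in\cT x^k,\qquad \cT:=(\cA+\cQ)^{-1}(\cQ-\cB).
\end{equation}
The metric is called \emph{degenerate} when $\ker\cQ\ne\{0\}$, as it is for Douglas--Rachford splitting and the augmented Lagrangian method. In that case $\cT$ may be set-valued and the iterates may be unbounded. The main theorem of Xue \cite[Theorem 3.1]{xue} states that $\cQ x^k$ nevertheless converges weakly to $\cQ x^\star$ for some solution $x^\star$, and it gives a rate for $\|x^{k+1}-x^k\|_\cQ$.

Table~\ref{table} lists the closest earlier arguments. The proof in \cite{xue} works with weak cluster points of $\{x^k\}_{k\in\N}$, which need not exist (see Sect.~\ref{sec_eg}). The other proofs first build an operator on a smaller space where the metric is definite. Brice\~no-Arias and Rold\'an \cite{br} do this for abstract fixed-point iterations. Bredies, Chenchene, Lorenz and Naldi \cite{bcln} do it for $\cB=0$ and single-valued $\cT$, and Xue and Zhang \cite{xz} allow $\cT$ to be set-valued. The recent extensions to variable metrics \cite{lrs} and to nonmonotone operators \cite{alcantara} also proceed by reduction.

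\begin{table}[ht]
\centering\small
\caption{Proofs of weak convergence in $\ran\cQ$}\label{table}
\smallskip
\begin{tabular}{|p{3.4cm}|p{4.5cm}|p{5.8cm}|}
\hline
result & treatment of $\ker\cQ$ & passage to the limit\\
\hline
\cite[Theorem 3.1]{xue} & pseudo-inverse and square root of $\cQ$ & cluster points, maximality of $\cA+\cB$, Opial's argument\\
\hline
\cite[Proposition 2.5]{br} & projected operator on $\ran\cQ$ & Krasnosel'ski\u{\i}--Mann theorem\\
\hline
\cite[Theorem 2.14]{bcln} & $\cQ=\cC\cC^*$, parallel composition & Krasnosel'ski\u{\i}--Mann theorem\\
\hline
\cite[Theorem 5.2]{xz} & projected operator on $\ran\cQ$ & demiclosedness principle in $\ran\cQ$\\
\hline
Theorem \ref{t_main} & seminorm on $\cH$ itself & comparison of two values of \eqref{phi}\\
\hline
\end{tabular}
\end{table}

The simplest earlier route we know to the full theorem combines the nonexpansive estimate of \cite{xue} with such a reduction, and then quotes the Krasnosel'ski\u{\i}--Mann theorem \cite[Proposition 5.16]{bc}. That citation contains the whole limit argument. Its standard proof, which goes back to Opial \cite{opial}, shows in turn that weak cluster points exist, that they are fixed points, that any two of them coincide, and that this forces convergence. Our aim is to do without both the reduction and this chain.

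\subsection{Contributions}
\begin{itemize}
\item We prove all four assertions of \cite[Theorem 3.1]{xue} from elementary Hilbert space geometry (Theorem~\ref{t_main}). For each test vector $v$ we minimize
\[
\varphi_v(y)=\limsup_{k\to\infty}\big(\|x^k-y\|_\cQ^2+2\langle x^k|v\rangle_\cQ\big).
\]
The minimum is attained at a solution $z_v$. When expanded, the inequality $\varphi_v(z_v)\le\varphi_v(z_0+v)$ gives $2\limsup_k\langle x^k-z_0|v\rangle_\cQ\le\|v\|_\cQ^2$, and scaling $v$ yields weak convergence.
\item The same proof covers the relaxed iteration (Sect.~\ref{sec_relax}).
\item We give an example that satisfies every assumption of \cite[Theorem 3.1]{xue}, has single-valued $\cT$ and a unique solution, and yet has $\|x^k\|\to\infty$ (Sect.~\ref{sec_eg}).
\end{itemize}

Several ingredients are known. The functional $\varphi_0$, and the observation that a nonexpansive map fixes its minimizer, come from Edelstein's work on asymptotic centers \cite{edelstein}; see \cite{ab} for their relation to Opial's lemma. Convergence proofs by asymptotic centers also exist \cite{dp}. They rest on Lim's $\Delta$-convergence \cite{lim} and examine the center of every subsequence. The estimates behind Theorem~\ref{t_main}-(i)--(iii) are those of \cite{xue}, which we reprove in condensed form. Our contribution is the linear term in $\varphi_v$, which takes the place of the subsequences, and the comparison that it permits. Linear perturbation is a familiar device elsewhere, for instance in Hellmann--Feynman arguments, but we have not found this use of it in the literature.

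\subsection{Notations and definitions}
We write $\langle\cdot|\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\cH$, and $\to$ and $\weak$ for strong and weak convergence. We put $\langle x|y\rangle_\cQ:=\langle\cQ x|y\rangle$ and $\|x\|_\cQ^2:=\langle x|x\rangle_\cQ$. This form is symmetric and positive semi-definite, so it obeys the Cauchy--Schwarz inequality and the parallelogram law. The solution set is $\zer(\cA+\cB)$. The definition of $\cT$ means that
\begin{equation}\label{step}
x^+\in\cT x\quad\Longleftrightarrow\quad \cQ(x-x^+)-\cB x\in\cA x^+ .
\end{equation}
A sequence is \emph{generated by} \eqref{gfbs} if $x^{k+1}$ is any element of $\cT x^k$ for each $k\in\N$.

\section{The G-FBS operator under a degenerate metric}\label{sec_op}

\subsection{Assumptions and basic results}
\begin{assumption}\label{assume}\leavevmode
\begin{itemize}
\item[\rm(i)] $\cA$ is monotone;
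\item[\rm(ii)] $\cQ$ is linear, bounded, self-adjoint and positive semi-definite with closed range, and $\nu>0$ satisfies $\|\cQ x\|\ge\nu\|x\|$ for all $x\in\ran\cQ$;
\item[\rm(iii)] $\|\cB x-\cB y\|^2\le\beta\langle\cB x-\cB y|x-y\rangle$ for all $x,y\in\cH$, where $\beta\in[0,+\infty[$;
\item[\rm(iv)] $\ran\cB\subseteq\ran\cQ$;
\item[\rm(v)] $\ran(\cA+\cQ)\supseteq\ran(\cQ-\cB)$, i.e., $\cT x\ne\emptyset$ for all $x\in\cH$;
\item[\rm(vi)] $\zer(\cA+\cB)\ne\emptyset$.
\end{itemize}
\end{assumption}

\begin{remark}
This is \cite[Assumption 1]{xue} without two requirements that we never use, namely that $\cA$ be maximal and that $\ker\cQ\ne\{0\}$. The constant $\nu$ is the one in \cite[Remark 1-(i)]{xue}. It exists because $\ran\cQ$ is closed.
\end{remark}

\begin{fact}\label{f_norm}
Under Assumption \ref{assume}, we have:
\begin{itemize}
\item[\rm(i)] $\nu\|x\|_\cQ^2\le\|\cQ x\|^2\le\|\cQ\|\,\|x\|_\cQ^2$ for all $x\in\cH$;
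\item[\rm(ii)] every $\|\cdot\|_\cQ$-Cauchy sequence has a $\|\cdot\|_\cQ$-limit in $\cH$.
\end{itemize}
\end{fact}
\begin{proof}
(i) Adding an element of $\ker\cQ$ to $x$ changes none of the three terms, so we may take $x\in(\ker\cQ)^\perp=\ran\cQ$. Both bounds then follow from
\[
\nu\|x\|_\cQ^2\le\nu\|x\|\,\|\cQ x\|\le\|\cQ x\|^2=\langle x|\cQ x\rangle_\cQ\le\|x\|_\cQ\,\|\cQ\|^{1/2}\|\cQ x\|.
\]
(ii) If $\{y_n\}$ is $\|\cdot\|_\cQ$-Cauchy, then $\{\cQ y_n\}$ is Cauchy by (i). Its limit has the form $\cQ y$ because $\ran\cQ$ is closed, and $\|y_n-y\|_\cQ\to0$ by (i).
\end{proof}

\begin{fact}\label{f_zero}
Under Assumption \ref{assume}, we have:
\begin{itemize}
\item[\rm(i)] if $z\in\zer(\cA+\cB)$, then $z\in\cT z$;
\item[\rm(ii)] if $y^+\in\cT y$ and $\|y-y^+\|_\cQ=0$, then $y^+\in\zer(\cA+\cB)$.
\end{itemize}
\end{fact}
\begin{proof}
(i) is immediate from \eqref{step}. In (ii), the vector $y-y^+\in\ker\cQ$ is orthogonal to $\cB y-\cB y^+\in\ran\cQ$. Hence $\cB y=\cB y^+$ by Assumption \ref{assume}-(iii), and \eqref{step} reads $-\cB y^+\in\cA y^+$.
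\end{proof}

For $\cB=0$, this observation appears in the proof of \cite[Theorem 2.14]{bcln}.

\subsection{The nonexpansive estimate}
We need one inequality for $\cT$. It is \cite[Lemma 2.3-(iii)]{xue}, and we prove it directly.

\begin{lemma}\label{l_T}
Under Assumption \ref{assume}, let $c:=1-\frac{\beta}{2\nu}$. If $x^+\in\cT x$ and $y^+\in\cT y$, then
\begin{equation}\label{key}
\|x^+-y^+\|_\cQ^2+c\,\|(x-x^+)-(y-y^+)\|_\cQ^2\le\|x-y\|_\cQ^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $d:=x-y$ and $e:=(x-x^+)-(y-y^+)$, so that $x^+-y^+=d-e$. By Assumption \ref{assume}-(iii) and (iv), we can write $\cB x-\cB y=\beta\cQ u$, taking $u=0$ if $\beta=0$. Fact \ref{f_norm}-(i) and Assumption \ref{assume}-(iii) give $\nu\|u\|_\cQ^2\le\|\cQ u\|^2\le\langle u|d\rangle_\cQ$. Therefore
\begin{align*}
\|d\|_\cQ^2-\|d-e\|_\cQ^2-\|e\|_\cQ^2
&=2\langle e|d-e\rangle_\cQ\\
&\ge2\beta\langle u|d-e\rangle_\cQ &&\text{[by \eqref{step}, as $\cA$ is monotone]}\\
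&\ge2\beta\big(\nu\|u\|_\cQ^2-\langle u|e\rangle_\cQ\big)\\
&\ge-\tfrac{\beta}{2\nu}\|e\|_\cQ^2 &&\text{[completing the square]},
\end{align*}
which is \eqref{key}.
\end{proof}

\section{The G-FBS algorithm under a degenerate metric}

\subsection{Convergence in the range of the metric}
We can now prove \cite[Theorem 3.1]{xue}.

\begin{theorem}[Weak convergence in $\ran\cQ$]\label{t_main}
Suppose that Assumption \ref{assume} holds with $\nu>\beta/2$. Then every sequence $\{x^k\}_{k\in\N}$ generated by \eqref{gfbs}, from any $x^0\in\cH$, has these properties.
\begin{itemize}
\item[\rm(i)] {\rm[Square summability]} $\sum_{k=0}^\infty\|x^{k+1}-x^k\|_\cQ^2<\infty$.
\item[\rm(ii)] {\rm[Asymptotic regularity]} $\cQ(x^k-x^{k+1})\to0$.
\item[\rm(iii)] {\rm[Rate]} For every $z\in\zer(\cA+\cB)$ and $k\in\N$,
\[
\|x^{k+1}-x^k\|_\cQ\le\frac1{\sqrt{k+1}}\sqrt{\frac{2\nu}{2\nu-\beta}}\;\|x^0-z\|_\cQ .
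\]
\item[\rm(iv)] {\rm[Weak convergence]} $\cQ x^k\weak\cQ x^\star$ for some $x^\star\in\zer(\cA+\cB)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)--(iii) Here $c=\frac{2\nu-\beta}{2\nu}>0$. For $z\in\zer(\cA+\cB)$, Fact \ref{f_zero}-(i) lets us apply \eqref{key} to the pairs $(x^k,x^{k+1})$ and $(z,z)$:
\begin{equation}\label{fejer}
\|x^{k+1}-z\|_\cQ^2+c\,\|x^{k+1}-x^k\|_\cQ^2\le\|x^k-z\|_\cQ^2 .
\end{equation}
Applied to $(x^k,x^{k+1})$ and $(x^{k+1},x^{k+2})$, \eqref{key} shows that $\|x^{k+1}-x^k\|_\cQ$ is non-increasing. Summing \eqref{fejer} therefore gives
\[
(k+1)\|x^{k+1}-x^k\|_\cQ^2\le\sum_{j=0}^\infty\|x^{j+1}-x^j\|_\cQ^2\le\frac1c\|x^0-z\|_\cQ^2 .
\]
This proves (i) and (iii), and (ii) follows by Fact \ref{f_norm}-(i).

\medskip
(iv) By \eqref{fejer}, $\sup_k\|x^k\|_\cQ<\infty$. Hence, for each $v\in\cH$, the function
\begin{equation}\label{phi}
\varphi_v(y):=\limsup_{k\to\infty}\big(\|x^k-y\|_\cQ^2+2\langle x^k|v\rangle_\cQ\big),\qquad y\in\cH,
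\end{equation}
is finite, bounded below, and continuous for $\|\cdot\|_\cQ$.

\smallskip
\emph{Step-1: $\varphi_v$ has a minimizer.} The parallelogram law gives
\[
\inf\varphi_v\le\varphi_v\big(\tfrac{y+y'}2\big)\le\tfrac12\varphi_v(y)+\tfrac12\varphi_v(y')-\tfrac14\|y-y'\|_\cQ^2 .
\]
A minimizing sequence is thus $\|\cdot\|_\cQ$-Cauchy. It has a limit by Fact \ref{f_norm}-(ii), and this limit is a minimizer.

\smallskip
\emph{Step-2: $\varphi_v$ has a minimizer $z_v$ in $\zer(\cA+\cB)$.} Take a minimizer $y$ and any $y^+\in\cT y$. Since $\|x^{k+1}-x^k\|_\cQ\to0$, \eqref{key} for the pairs $(x^k,x^{k+1})$ and $(y,y^+)$ gives
\[
\|x^{k+1}-y^+\|_\cQ^2+2\langle x^{k+1}|v\rangle_\cQ+c\,\|y-y^+\|_\cQ^2\le\|x^k-y\|_\cQ^2+2\langle x^k|v\rangle_\cQ+o(1).
\]
Hence $\varphi_v(y^+)+c\|y-y^+\|_\cQ^2\le\varphi_v(y)$. So $z_v:=y^+$ is also a minimizer, and $\|y-y^+\|_\cQ=0$. By Fact \ref{f_zero}-(ii), $z_v\in\zer(\cA+\cB)$.

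\smallskip
\emph{Step-3: comparison of two values.} Let $x^\star:=z_0$ be the point obtained for $v=0$. For every $v\in\cH$, the sequence $\|x^k-z_v\|_\cQ^2$ converges by \eqref{fejer}, so the $\limsup$ defining $\varphi_v(z_v)$ splits into two terms. Thus
\begin{align*}
\varphi_0(x^\star)+2\limsup_{k}\langle x^k|v\rangle_\cQ
&\le\varphi_0(z_v)+2\limsup_{k}\langle x^k|v\rangle_\cQ &&\text{[$x^\star$ minimizes $\varphi_0$]}\\
&=\varphi_v(z_v)\le\varphi_v(x^\star+v) &&\text{[$z_v$ minimizes $\varphi_v$]}\\
&=\varphi_0(x^\star)+2\langle x^\star|v\rangle_\cQ+\|v\|_\cQ^2 &&\text{[expanding the square]}.
\end{align*}
That is, $2\limsup_k\langle\cQ x^k-\cQ x^\star|v\rangle\le\|v\|_\cQ^2$. Replace $v$ by $\pm tv$, divide by $t>0$ and let $t\downarrow0$. This yields $\langle\cQ x^k-\cQ x^\star|v\rangle\to0$ for every $v\in\cH$.
\end{proof}

\subsection{Short summary}
A proof by reduction also needs the content of Sect.~\ref{sec_op} and of (i)--(iii), so the difference lies in (iv). Written out in full, that proof requires:
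\begin{itemize}
\item[(a)] a well-defined operator on a reduced Hilbert space, and the transfer of iterates and limits between the two spaces;
\item[(b)] weak sequential compactness of bounded sets \cite[Lemma 2.45]{bc};
\item[(c)] the demiclosedness principle \cite[Theorem 4.27]{bc};
\item[(d)] Opial's comparison of two subsequences \cite[Lemma 2.47]{bc};
\item[(e)] weak convergence of a bounded sequence with only one weak cluster point \cite[Lemma 2.46]{bc}.
\end{itemize}
Steps 1--3 replace all five. Step-1 is the usual argument for the existence of a nearest point. Step-2 does the work of (c) with one application of \eqref{key}. Step-3 verifies the definition of weak convergence directly, so (b), (d) and (e) are not needed. Item (a) is not needed because neither the minimizers nor the values of $\cT$ have to be unique. With $\cQ=\cI$, the same lines prove convergence of the classical forward-backward and proximal point methods.

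\section{Relaxation of the G-FBS operator}\label{sec_relax}
The argument also recovers \cite[Corollary 4.1]{xue}, on the iteration
\begin{equation}\label{rgfbs}
x^{k+1}\in\cT_\gamma x^k,\qquad\cT_\gamma:=(1-\gamma)\cI+\gamma\cT .
\end{equation}

\begin{corollary}[Relaxed iteration]
Suppose that Assumption \ref{assume} holds and $\gamma\in\;]0,2-\frac\beta{2\nu}[$. Then every sequence generated by \eqref{rgfbs} satisfies {\rm(i)--(iv)} of Theorem \ref{t_main}, with $\frac{2\gamma\nu}{(4-2\gamma)\nu-\beta}$ in place of $\frac{2\nu}{2\nu-\beta}$.
\end{corollary}
\begin{proof}
With $d$ and $e$ as in the proof of Lemma \ref{l_T}, \eqref{key} says that $2\langle d|e\rangle_\cQ\ge(1+c)\|e\|_\cQ^2$. Equivalently,
\[
\|d-\gamma e\|_\cQ^2+c_\gamma\|\gamma e\|_\cQ^2\le\|d\|_\cQ^2,\qquad
c_\gamma:=\frac{1+c-\gamma}{\gamma}=\frac{(4-2\gamma)\nu-\beta}{2\gamma\nu}>0 .
\]
So $\cT_\gamma$ satisfies \eqref{key} with the constant $c_\gamma$, and $z\in\cT_\gamma z$ for every solution $z$. The proof of Theorem \ref{t_main} now applies with one change. In Step-2 we have $y^+=y+\gamma(\tilde y-y)$ with $\tilde y\in\cT y$, and we obtain $\|y-\tilde y\|_\cQ=0$. We take $z_v:=\tilde y$. It is a minimizer because $\varphi_v(\tilde y)=\varphi_v(y)$, and a solution by Fact \ref{f_zero}-(ii).
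\end{proof}

\section{An example without cluster points}\label{sec_eg}
Step-2 of the proof of \cite[Theorem 3.1]{xue} obtains a solution as a weak cluster point of $\{x^k\}_{k\in\N}$. However, \eqref{fejer} does not control the component of $x^k$ in $\ker\cQ$. For instance, if $\cA=\cB=0$ and $\cQ=\mathrm{diag}(1,0)$ on $\R^2$, then $x^k=(0,k)$ satisfies \eqref{gfbs}. The next example shows that the difficulty persists when $\cT$ is single-valued and the solution is unique.

\begin{example}[Unbounded iterates]
Let $\cH=\R\times\ell^2$, $\cQ(a,b)=(a,0)$ and $\cB=0$, so that $\nu=1$ and $\beta=0$. Fix $\eta\in C^2(\R)$ with support in $[\frac12,2]$ and $\eta(1)=1$. For $n\ge1$, put $h_n(a):=n\,\eta(2^na)$ and $\varepsilon_n:=(n\,8^n\max|\eta''|)^{-1}$, so that $\varepsilon_n|h_n''|\le2^{-n}$. Define
\[
g(a,b):=\sum_{n\ge1}\Big(2^{-n}\frac{a^2}{2}+\varepsilon_n|b_n-h_n(a)|\Big)=\frac{a^2}2+\sum_{n\ge1}\varepsilon_n|b_n-h_n(a)| .
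\]
The $n$-th term of the first sum is the maximum of the two convex functions $2^{-n}a^2/2\pm\varepsilon_n(b_n-h_n(a))$, and the series converges uniformly on bounded sets. So $g$ is convex and continuous. The subdifferential of such a function is maximally monotone \cite[Theorem 20.25]{bc}, and we take $\cA:=\partial g$.

For each $a$, the sequence $h(a):=(h_n(a))_{n\ge1}$ has finitely many nonzero entries, so it lies in $\ell^2$. By \eqref{step}, $\cT(a,b)$ is the set of minimizers of $(a',b')\mapsto g(a',b')+\frac12(a'-a)^2$. Minimizing first in $b'$ and then in $a'$, we find
\[
\cT(a,b)=\big\{\big(\tfrac a2,h(\tfrac a2)\big)\big\}.
\]
Also, $g$ is minimized only at $(0,0)$, so $\zer\cA=\{(0,0)\}$. All assumptions of \cite[Theorem 3.1]{xue} hold.

From $x^0=(1,0)$ we get $x^k=(2^{-k},h(2^{-k}))$, and hence $\|x^k\|\ge h_k(2^{-k})=k$ for $k\ge1$. No subsequence is bounded, so $\{x^k\}_{k\in\N}$ has no weak cluster point. On the other hand $\cQ x^k\to0$, in agreement with Theorem \ref{t_main}.
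\end{example}

\section{Conclusions}
The convergence theorem for degenerate G-FBS holds as stated in \cite{xue}, and it does not require $\cA$ to be maximal. It follows from the estimate \eqref{key} and a comparison of two values of the functional \eqref{phi}. The argument applies \eqref{key} at a point not yet known to be a solution. It therefore does not extend as it stands to operators that are monotone only relative to their zeros, such as those studied in \cite{alcantara}.

\end{document}
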